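# Just in Time: Optimal Rumor Source Obfuscation on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive diffusion spreads a message over an infinite regular tree at half the speed of flooding, while a snapshot of the infected users reveals almost nothing about which of them wrote it. Real contact networks are finite and irregular, and they have cycles. We determine, up to absolute constants, the fastest source-hiding broadcast on **every** finite connected network. The optimal time is an explicit function of the network's packing numbers, and the lower bound applies to all randomized protocols. A deterministic protocol, *just-in-time diffusion*, attains it while hiding the source among a constant fraction of the infected users at all times. At a further constant slowdown, a randomized version is within a factor $1+\varepsilon$ of perfect obfuscation once the infection is larger than a constant multiple of the diameter. Anonymity turns out to cost only a constant factor in time on all vertex-transitive graphs and all bounded-degree expanders. On ultra-small scale-free networks it forces an exponential slowdown.

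## 1. Introduction

Removing the author's name from a message does not make it anonymous, because the set of people who have received it can point back to the author. Fanti, Kairouz, Oh and Viswanath [7] proposed to design the spread so that this set is uninformative. They asked for two properties. The message should travel within a constant factor of the speed of flooding, and an observer who sees $N$ infected users should find the source with probability about $1/N$. They achieved both on infinite regular trees.

This paper asks which networks allow both properties, and how much time anonymity costs on the others.

**Related work.** Shah and Zaman [14] showed that ordinary diffusion on a regular tree of degree at least three exposes its source with constant probability. Adaptive diffusion [7] was designed against this attack. Its authors and Ramchandran [5, 6] later treated the square grid and repeated snapshots of one message. They also proved that it falls short of perfect obfuscation on Galton–Watson trees. Their evidence for general graphs is experimental.

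Rácz and Richey [12] showed that three independent adaptive diffusions from one source reveal it with constant probability. Luo, Tay and Leng [11] optimized the spread on trees against an adversary who searches near the Jordan center. Work on the privacy of gossip, such as [8], covers general graphs but concerns an adversary who controls some nodes. We know of no published result that determines the optimal speed against a snapshot adversary on an arbitrary network.

Our construction takes the idea of overlapping stages of growth from the Tree Protocol of [7]. It also uses Sekanina's ordering of a tree [13], the Hobby–Rice theorem [9], and nested cells of the kind introduced by Christ [4]. Recursive necklace splitting was used to balance graph decompositions by Bhatt and Leighton [2].

**Model.** The contact network $G=(V,E)$ is connected, with $n\ge2$ nodes and diameter $D$. Degrees are unrestricted. We write $B(v,r)$ for the set of nodes within $r$ hops of $v$. The protocol designer knows $G$. Infinite networks are considered in Section 4.2.

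**Adversary.** The source $v^*$ is uniform on $V$. The adversary knows $G$, the protocol and the time $T$. It sees the infected set $V_T$, of size $N_T$, and computes the maximum likelihood estimate $\hat v_{\rm ML}$. The designer does not know $T$.

**Spreading.** A protocol assigns to each source a random sequence $\{v^*\}=V_0\subseteq V_1\subseteq\cdots$ in which every node of $V_{t+1}\setminus V_t$ has a neighbor in $V_t$. We use the following performance metrics.

$(a)$ The *broadcast time* is the maximum, over sources, of the expected time to infect all of $V$. Flooding has broadcast time $D$.

$(b)$ A protocol is *$K$-obfuscating* if, for every $T$ and every possible snapshot,
$$\max_v\ \mathbb P(v^*=v\mid V_T)\le K/N_T. \tag{1}$$
It is *weakly $K$-obfuscating* if, for every $T$,
$$\mathbb E\big[N_T\,\mathbf 1\{\hat v_{\rm ML}=v^*\}\big]=\frac1n\sum_{A\subseteq V}|A|\max_v\mathbb P(V_T=A\mid v^*=v)\le K. \tag{2}$$

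The criterion of [7] bounds $\mathbb P(\hat v_{\rm ML}=v^*\mid N_T=m)$. A bound of $K/m$ on that quantity follows from (1) and implies (2). Our protocols satisfy (1), and our lower bound assumes only (2).

**Key insights.** To enlarge the set of suspects, a protocol must first infect paths leading to the new suspects. Nodes on those paths count towards $N_T$ before they help to hide anyone. If many suspects can share a path, the paths can be laid in advance and successive enlargements overlap in time. Otherwise the enlargements must happen one after another. Packing numbers measure how much sharing is possible at each distance.

**Contributions.** For an integer $1\le r\le D$, let $P(r)$ be the largest number of pairwise disjoint balls of radius $r$. Define the *thickness* of $G$ at scale $r$ by
$$\theta(r)=\frac{n}{rP(r)}.$$
Each such ball has more than $r$ nodes, so $\theta(r)\ge1$. Also $\theta(D)=n/D$. For $K\ge2$, set
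$$\boxed{\ \Phi_K(G)=\max_{1\le r\le D}\ r\cdot\frac{\ln (K\theta(D))}{\ln (K\theta(r))}\ } \tag{3}$$

We prove that the optimal broadcast time of a $K$-obfuscating protocol is $\Theta(\Phi_K(G))$. This holds for every $G$ and every $K$ above an absolute constant, and the implied constants depend on neither. We evaluate (3) on several families of networks. We also obtain detection probability $O(1/N_T)$ with an order-optimal rate of spread on large classes of infinite graphs, including irregular trees.

**Organization.** Section 2 gives two examples. Section 3 states the main theorem and describes the protocol. Section 4 treats families of networks, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2. Warm-up Examples

These examples explain the form of (3). The proofs do not depend on them.

### 2.1 Spreading on a spider

Join $m\ge2$ paths of length $r\ge2$ at a common center. Suppose that $k$ legs are infected and that the source is equally likely to be on any of them. If the protocol enters many more than $k$ new legs at once, then halfway through, the old legs stand out as the only complete ones. This suggests that the number of legs can grow by only a constant factor every $r$ steps. The broadcast would then take order $r\log m$ steps, although the diameter is $2r$.

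Randomization does not help. We have $\theta(r-1)\le3$ and $\theta(D)\ge m/2$, so $\Phi_2\ge(r-1)\ln m/\ln6$, and Theorem 3.1 gives the lower bound.

### 2.2 Spreading on a binary tree

Let the source be a leaf of a complete binary tree of height $H$. Let $W_k$ be the set of leaves below its $k$th ancestor. Finishing $W_k$ before starting on $W_{k+1}$ takes order $H^2$ steps in total.

Instead, give the leaves of $W_k\setminus W_{k-1}$ the deadline $2k$, and send the message towards the root at full speed. Infect any other node of height $y$ exactly $y$ steps before the earliest deadline below it. At time $2k$, the infected set is the ball of radius $k$ about the $k$th ancestor. It has fewer than $3\cdot2^k$ nodes, and all $2^k$ leaves of $W_k$ produce it.

This is the Tree Protocol of [7] with a fixed direction, described through deadlines. It works because tall nodes are exponentially rare, so infecting them early is cheap. Unlike the description through a virtual source, this one needs no symmetry.

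## 3. Just-in-Time Diffusion

On a general network we choose a spanning tree in which tall nodes are as rare as the packing numbers allow. We then choose nested sets of suspects that each contain a fair share of the tall nodes, and infect these sets on a schedule.

**Theorem 3.1.** *There are absolute constants $C$ and $K_0$ such that the following hold for every finite connected network $G$.*

$(a)$ *For $K\ge2$, every weakly $K$-obfuscating protocol has broadcast time at least $\Phi_K(G)/37$.*

$(b)$ *For $K\ge K_0$, there is a deterministic $K$-obfuscating protocol with broadcast time at most $C\,\Phi_K(G)$.*

$(c)$ *For $0<\varepsilon\le1$, there is a $K_0$-obfuscating protocol that always finishes by time $C\varepsilon^{-3}\Phi_2(G)$ and satisfies*
$$\max_v\ \mathbb P(v^*=v\mid V_T)\le\frac{1+\varepsilon}{N_T}\qquad\text{whenever }N_T\ge CD/\varepsilon^2.$$

*The anonymity bounds in $(b)$ and $(c)$ remain true if the adversary sees all of $V_T,V_{T+1},\dots$*

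The proof is in Appendix B. Since $\theta\ge1$, definition (3) gives
$$\Phi_K\ge D,\qquad \Phi_K\le\frac{\ln K'}{\ln K}\,\Phi_{K'}\quad(2\le K\le K'). \tag{4}$$
So for fixed $\varepsilon$, the protocol in $(c)$ is within a constant factor of the fastest weakly $K_0$-obfuscating protocol.

Under the deterministic protocol, all messages from one source follow the same trajectory. Snapshots of any number of them therefore leave the detection probability at most $K/N_T$, where $T$ is the smallest message age observed. The attack of [12] gains nothing here.

The protocol has a real parameter $\kappa\ge2$ and an integer parameter $a\ge1$. Put
$$\ell=\max_{1\le r\le D}\frac r{\ln(\kappa\theta(r))},\qquad L=16\ell,$$
so that $\Phi_\kappa=\ell\ln(\kappa\theta(D))$. Three structures are fixed in advance and may be public. They come from the following lemmas, proved in Appendix A.

**A spanning tree.** In a rooted tree, the height $h(x)$ is the largest distance from $x$ to a descendant. We call $e^{h(x)/L}$ the *weight* of $x$. We write $\operatorname{anc}(X)$ for $X$ together with all ancestors of its nodes.

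**Lemma 3.2.** *$G$ has a rooted spanning tree whose height $H$ satisfies $D/2\le H<8D$ and whose total weight is at most $13\kappa n$.*

**An ordering.** Given an ordering of $V$, an *interval* is a set of consecutive nodes.

**Lemma 3.3.** *The nodes can be ordered so that every interval $I$ has these properties.*

$(a)$ *The smallest connected subtree containing $I$ has at most $3|I|$ nodes.*

$(b)$ *The set $\operatorname{anc}(I)\setminus I$ has at most two nodes of each height.*

$(c)$ *$I$ has at most $|I|/(y+1)+2$ nodes of height $y$.*

Let $q=H+1\le n$. Cut the ordering into $b=\lfloor n/q\rfloor$ intervals with sizes in $[q,2q)$, called *beads*.

**A balanced hierarchy.** Let $s^*$ be the largest $s\ge0$ with $b/2^s\ge12$, or zero if there is none.

**Lemma 3.4.** *There are nested partitions of $V$ into blocks at levels $0,\dots,s^*$. Level $0$ is $\{V\}$, and each block above the last level has two children. With $\lambda=b/2^s$, every level-$s$ block $X$ has these properties.*

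$(a)$ *$X$ is a union of beads and forms at most six intervals.*

$(b)$ *$q\lambda/2\le|X|\le3q\lambda$. At the last level, $|X|\le60q$.*

$(c)$ *Apart from at most twelve exceptional beads, $X$ has weight at most $26\kappa q\lambda$.*

We call $\lambda$ the *length* of the block. A block may combine distant parts of the network, which lets a source in a thin region hide among users in a thick one.

> **Protocol 1: Just-in-Time Diffusion**
>
> 1. *Choose the suspects.* Start with the collection $\{V\}$. For $s=1,\dots,s^*$, replace every block by its children, then discard blocks one at a time until at most $a$ remain. After the last level, keep discarding until one remains. Each discard is uniform among the blocks that do not contain $v^*$.
> 2. Record $V$ and the union of the collection after each discard. Number these sets in reverse, as $V=W_M\supset\cdots\supset W_1$. Let $W_0$ be the bead of $v^*$. Let $\lambda_k$ be the total length of the blocks of $W_k$, with $\lambda_0=1$.
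> 3. *Set the deadlines.* Put $t_0=4q$, $t_{M+1}=\infty$, and
> $$t_{k+1}=t_k+L\ln(4a)+a^2q/\lambda_k\qquad(0\le k<M).$$
> Write $W(u)=W_k$ for $t_k\le u<t_{k+1}$.
> 4. *Start up.* Halve each bead recursively into intervals, as evenly as possible, by a fixed rule. Let $\{v^*\}=I_0\subset\cdots\subset I_m=W_0$ be the intervals containing $v^*$. Let $U_j$ be the smallest connected subtree containing $I_j$, and let $U_{m+1}=\operatorname{anc}(W_0)$. Fill $U_1,\dots,U_{m+1}$ in turn. At each step, infect the first uninfected node of the current target that has an infected neighbor. Then wait until time $t_0$.
> 5. *Spread just in time.* At each integer time $t\ge t_0$, the infected set is
> $$V_t=\{x:\ x\in\operatorname{anc}(W(t+h(x)))\}. \tag{5}$$

When $a=1$, every discard is forced and the protocol is deterministic. Larger values of $a$ make the set of suspects grow in smaller steps.

## 4. General Contact Networks

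### 4.1 Finite networks

Fix $K\ge K_0$. By Theorem 3.1, a family of networks admits $K$-obfuscating broadcast in time $O(D)$ if and only if
$$\frac{\ln(K\theta(r))}{r}=\Omega\Big(\frac{\ln(K\theta(D))}{D}\Big)\quad\text{uniformly in }1\le r\le D.$$
The next proposition evaluates this criterion in three cases.

**Proposition 4.1.**

$(a)$ *If any two balls of equal radius differ in size by a factor of at most $c$, then $\Phi_2\le8D\log_2(6c)$. In particular, $\Phi_2\le21D$ on every vertex-transitive graph.*

$(b)$ *If every set $X$ with $|X|\le n/2$ has at least $\alpha|X|$ outside neighbors, where $0<\alpha\le1$, then $\Phi_2=O(\alpha^{-1}\log n)$. For bounded-degree expanders this is $O(D)$.*

$(c)$ *Let $G$ be a configuration model with i.i.d. degrees that are at least $3$ and have tail $\mathbb P(\deg>x)\sim cx^{1-\tau}$, where $2<\tau<3$. With high probability, $D=\Theta(\log\log n)$, while every weakly $K$-obfuscating protocol, $K\ge2$, has broadcast time $\Omega(\log n/\log K)$.*

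Thus the two goals of [7] are incompatible on a standard model of scale-free social networks. Finishing in time $O(D)$ there forces $K\ge n^{\Omega(1/\log\log n)}$.

*Proof.* $(a)$ Fix $r\le D$. Let $g$ be the largest size of a ball of radius $r$, so that $g/r\le c\theta(r)$. Put $\beta=6g/r$ and $s=\lfloor(r-1)/6\rfloor$.

Take a maximal family of disjoint balls of radius $s$. Each has at least $s+1\ge r/6$ nodes, and every node is within $2s$ of a center. At most $\beta$ centers lie within $5s+1$ of a given center, since their balls fit inside one ball of radius $r$.

Mark a shortest path every $s+1$ steps and replace each mark by a nearby center. This joins any two centers by at most $\lceil D/(s+1)\rceil\le7D/r$ jumps of length at most $5s+1$. Hence $n\le g\beta^{7D/r}$, and $2\theta(D)\le2n/r\le\beta^{8D/r}$. The claim follows from $\ln\beta\le\ln(6c\theta(r))\le\log_2(6c)\ln(2\theta(r))$.

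$(b)$ If $P(r)=1$, then $\theta(r)\ge\theta(D)$, and the $r$th term of (3) is at most $D=O(\alpha^{-1}\log n)$. Otherwise some ball of radius $r$ has at most $n/P(r)\le n/2$ nodes. The concentric ball of radius $\lfloor r/2\rfloor$ has at least $r/2$ nodes, so expansion gives $n/P(r)\ge(r/2)(1+\alpha)^{r/2}$. The $r$th term is then at most $2\ln(2n)/\ln(1+\alpha)$.

$(c)$ The diameter is given by [3, Theorem 1.3]. The model converges locally in probability to a locally finite tree [10, Chapter 4]. So there is a constant $m$ such that, with high probability, at least $n/2$ nodes have $|B(v,2)|\le m$. Choosing greedily among them gives $P(1)\ge n/(2m)$. The term $r=1$ of (3) is then at least $\ln(n/D)/\ln(2mK)$, and Theorem 3.1$(a)$ applies. ∎

### 4.2 Infinite networks and the rate of spread

Theorem 3.1 concerns the time to reach everyone. Under a lower bound on volume growth, the same scheduling rule controls the infection size at every time, and it also works on infinite graphs.

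**Theorem 4.2.** *Let $G$ be connected and locally finite. Let $g:\{0,1,\dots\}\to[1,\infty)$ be nondecreasing, with $g(r+s)\le g(r)g(s)$, and with $g(r)\ge r^{1+\delta}$ for some $\delta>0$ and all large $r$. Suppose that*
$$|B(v,r)|\ge\bar g(r):=\min\{|V|,g(r)\}\quad\text{for all }v,r.$$
*There are constants $c,K>0$, depending only on $g$ and $\delta$, and a deterministic protocol such that for every source and every $T$:*

$(a)$ *$N_T\ge\bar g(\lfloor cT\rfloor)/3$;*

$(b)$ *at least $N_T/K$ sources produce the same snapshots $V_T,V_{T+1},\dots$ Hence the maximum likelihood estimator, with ties broken uniformly, succeeds with probability at most $K/N_T$.*

The proof is in Appendix C.

On an infinite vertex-transitive graph of at least quadratic growth, take $g(r)=|B(v,r)|$. Three disjoint balls along a geodesic give $g(5r+2)\ge3g(r)$. The protocol therefore reaches any given number of users within a constant factor of the time that flooding needs.

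The same conclusion holds on infinite bounded-degree graphs whose balls grow at a uniform exponential rate. This includes every tree whose degrees are bounded and at least three, such as the irregular trees studied experimentally in [7].

## 5. Discussion

Formula (3) gives the cost of hiding from a snapshot adversary on each finite network. Up to constants, that cost is the same for deterministic and randomized protocols. It is also the same whether anonymity is required on average or for every snapshot.

The results have three main limitations. First, our protocols use knowledge of the whole network, while adaptive diffusion needs only local information. The lower bound applies to local protocols too, but we do not know when they can match it.

Second, the factor $1+\varepsilon$ is proved only for infections larger than $CD/\varepsilon^2$. This excludes a short initial period on small-world networks, but the whole process on a path. Smaller infections have the guarantee $K_0/N_T$, and our constants are large.

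Third, we do not address corrupted nodes that report timing or sender metadata.

## Appendix A. Proofs of Lemmas 3.2–3.4

### A.1 Proof of Lemma 3.2

The definition of $\ell$ gives
$$e^{r/\ell}\le\kappa\theta(r),\quad\text{equivalently}\quad rP(r)\le\kappa ne^{-r/\ell}\qquad(1\le r\le D). \tag{6}$$

**A dominating set.** Write $\theta=\theta(1)$. We first find a set of at most $3n\theta^{-1/3}$ nodes that meets every ball of radius one.

Call such a ball small if it has at most $\theta^{2/3}$ nodes. The union of a maximal disjoint family of small balls meets every small ball. It has at most $P(1)\theta^{2/3}=n\theta^{-1/3}$ nodes.

For the other balls we use the usual sampling argument [1]. Select each node independently with probability $\theta^{-1/3}$, and add the center of each ball that is neither small nor hit. Such a ball is missed with probability at most $e^{-\theta^{1/3}}\le\theta^{-1/3}$. The expected number of nodes chosen in this step is at most $2n\theta^{-1/3}$, so the required set exists.

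**Construction.** Let $J=\lfloor\log_2D\rfloor$. For $0\le j\le J$, let $S_j$ be the centers of a maximum packing of radius $2^j$. Every node is within $2^{j+1}$ of $S_j$. Let $S_{-1}$ be the dominating set above, and let $S_{-2}=V$.

Start from any root and perform rounds $j=J,J-1,\dots,-2$. In round $j$, grow a breadth-first forest from the current tree and add its paths to the nodes of $S_j$. Each path has length at most $2^{j+2}$. For $j=J$ this holds because $D<2^{J+1}$, and later it holds because the tree already contains $S_{j+1}$.

Round $j$ therefore adds at most $2^{j+2}|S_j|$ nodes. Their final heights are at most $\sum_{i=-2}^j2^{i+2}<2^{j+3}$. Likewise $H<2^{J+3}\le8D$. Every rooted spanning tree has $H\ge D/2$.

**Total weight.** There are four contributions.

- Nodes of round $-2$ are leaves. They, and the nodes of rounds $j\ge0$ with $2^j\le\ell$, have weight at most $e^{1/2}$ each. Together they contribute at most $\kappa n$.
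- By (6), a round $j\ge0$ with $2^j>\ell$ contributes at most $4\kappa ne^{-2^j/(2\ell)}$. These rounds total at most $4\kappa n\sum_{i\ge0}e^{-2^i/2}\le5\kappa n$.
- Round $-1$ adds at most $6n\theta^{-1/3}$ nodes, each of weight at most $e^{1/(4\ell)}\le(\kappa\theta)^{1/4}$. It contributes at most $6\kappa n$.
- The root has weight at most $e^{D/(2\ell)}\le\kappa n$.

The sum is at most $13\kappa n$. ∎

### A.2 Proof of Lemma 3.3

Define the list of a node $x$ recursively. Concatenate the lists of its children. Put $x$ first if its depth is even and last if its depth is odd. Order $V$ by the list of the root.

One end of the list of $x$ is $x$, and the other end is $x$ or a child of $x$. Two consecutive nodes arise in one of two ways. They may be a node and an end of a child's list, at distance at most two. Or they may be the facing ends of two siblings' lists. Siblings have equal depth, so one of these ends is the sibling itself, and the distance is at most three. This proves $(a)$.

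The descendants of a node, including the node, form an interval. If $x\in\operatorname{anc}(I)\setminus I$, this interval meets $I$ without lying inside it. So $x$ is an ancestor of one of the two ends of $I$. The ancestors of a node have distinct heights, which proves $(b)$.

Nodes of height $y$ have disjoint descendant intervals, each of size at least $y+1$. All but two of those meeting $I$ lie inside $I$. This proves $(c)$. ∎

### A.3 Proof of Lemma 3.4

We use the Hobby–Rice theorem [9]: *given $k$ integrable functions on an interval, there is a $\pm1$-valued step function with at most $k$ sign changes whose product with each of them has integral zero.*

Represent bead $i$ by $[i-1,i)$, and let the function $w$ equal the bead's weight there. Then $\int w\le13\kappa n\le26\kappa qb$.

We split $[0,b)$ recursively into *regions*, each having at most six components, all half-open intervals. Given a region $R$ with components $J$, apply the theorem to
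$$\mathbf 1_R,\qquad w\mathbf 1_R,\qquad \sum_J\mathbf 1_J/|J|.$$
The two signs divide $R$ into children of equal length and equal $w$-integral.

By the third function, a child contains at most three whole components of $R$. Each of its other components has an endpoint at a sign change, and each sign change is an endpoint of at most one of its components. So the child again has at most six components.

A level-$s$ region has length $\lambda=b/2^s$ and $w$-integral at most $26\kappa q\lambda$. Its block consists of the beads whose midpoints it contains. These blocks form nested partitions and satisfy $(a)$.

At level zero the block has exactly $\lambda$ beads. At other levels $\lambda\ge12$, and the number of beads is within six of $\lambda$. In both cases that number lies in $[\lambda/2,3\lambda/2]$. At the last level $\lambda<24$, so there are at most thirty beads. This proves $(b)$.

Call a bead of the block exceptional if its unit interval is not contained in the region. Its interior then contains one of the region's at most twelve endpoints. The other beads have total weight at most the region's $w$-integral. This proves $(c)$. ∎

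## Appendix B. Proof of Theorem 3.1

### B.1 The lower bound

Consider a weakly $K$-obfuscating protocol with finite broadcast time $t^*$. Necessarily $t^*\ge D$. Fix $r\le D$, put $u=\lceil r/2\rceil$, and let $S$ be the centers of $P=P(r)$ disjoint balls of radius $r$. Let $\mathbb E_S$ denote expectation when the source is uniform on $S$, and put $Z_t=|V_t\cap S|\ge1$.

We claim that
$$Z_{t+u}\le\max\{1,\,2N_t/r\}. \tag{7}$$
Suppose $Z_{t+u}\ge2$, and let $s\in V_{t+u}\cap S$. The message moves at most one hop per step, so $V_t$ meets $B(s,u)$. For the same reason it meets a second ball of the packing. Since $V_t$ is connected, it has a node at each distance $u,\dots,r$ from $s$. This gives at least $r/2$ nodes in each of $Z_{t+u}$ disjoint balls, and (7) follows.

Only sources in $A$ can produce the snapshot $A$. Hence, by (2),
$$\mathbb E_S\Big[\frac{N_t}{Z_t}\Big]=\frac1P\sum_{A:\,A\cap S\neq\emptyset}\frac{|A|}{|A\cap S|}\sum_{v\in A\cap S}\mathbb P(V_t=A\mid v^*=v)\le\frac{Kn}P.$$
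With (7), this gives $\mathbb E_S[Z_{t+u}/Z_t]\le1+2K\theta(r)\le(K\theta(r))^3$. By Jensen's inequality,
$$\mathbb E_S\ln Z_{t+u}-\mathbb E_S\ln Z_t\le3\ln(K\theta(r)). \tag{8}$$

Let $k=\lceil2t^*/u\rceil\le6t^*/r$. By Markov's inequality, $Z_{ku}=P$ with probability at least $1/2$. Since $Z_0=1$, summing (8) gives
$$\ln P\le36\,(t^*/r)\ln(K\theta(r)).$$
Finally, $K\theta(D)\le Kn/r=P\cdot K\theta(r)$. The $r$th term of (3) is therefore at most $r+36t^*\le37t^*$. This proves $(a)$.

### B.2 The upper bounds

**The sets of suspects.** For $k\ge1$, the set $W_k$ consists, when recorded, of $p_k\le2a$ blocks of one level. The numbers $M$, $p_k$ and $\lambda_k$, and hence the deadlines, depend neither on the source nor on the random choices. We have $M\le a(s^*+1)$, $\lambda_1\ge1$, and
$$\lambda_{k+1}=(1+1/p_k)\lambda_k\qquad(1\le k<M). \tag{9}$$
Blocks of one level differ in size by a factor of at most six, and $|W_1|\le60q\le60|W_0|$. Thus
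$$|W_{k+1}|\le(1+6/p_k)|W_k|\quad(1\le k<M),\qquad |W_{k+1}|\le60|W_k|\quad(0\le k<M). \tag{10}$$

**Validity.** By Lemma 3.3$(b)$, $|\operatorname{anc}(W_0)|\le|W_0|+2q\le4q$, so the start-up ends by time $t_0$. Since $t_1-t_0>H$, formula (5) gives $V_{t_0}=\operatorname{anc}(W_0)$, which agrees with the start-up.

The sets in (5) increase with $t$ and contain the root. Let $x\in V_{t+1}$ have parent $x'$. Then $h(x')\ge h(x)+1$, so
$$x'\in\operatorname{anc}(W(t+1+h(x)))\subseteq\operatorname{anc}(W(t+h(x'))).$$
Hence $x'\in V_t$, and the message moves at most one hop per step.

**Broadcast time.** Everyone is infected by time $\lceil t_M\rceil$. By (9), $\sum_{k=0}^{M-1}1/\lambda_k\le2a+2$. Therefore
$$t_M\le4q+a(s^*+1)L\ln(4a)+a^2(2a+2)q.$$
Here $q\le8D\le8\Phi_\kappa$ and $s^*+1\le\log_2(4n/D)\le2\log_2(\kappa\theta(D))$. Since $L\ln(\kappa\theta(D))=16\Phi_\kappa$, we get
$$t_M=O(a^3\Phi_\kappa). \tag{11}$$

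**Size of the infection.** Fix $T$ with $t_k\le T<t_{k+1}$, where $k<M$. The set $W_{k+1}$ forms at most $\min\{12a,|W_{k+1}|/q\}$ intervals. By Lemma 3.3$(b)$,
$$|\operatorname{anc}(W_{k+1})|\le|W_{k+1}|+\min\{24aq,\ 2|W_{k+1}|\}. \tag{12}$$

Now let $x\in V_T\setminus\operatorname{anc}(W_{k+1})$ have height $y$. Then $W(T+y)=W_{k+1+j}$ for some $j\ge1$, and
$$y>t_{k+1+j}-t_{k+1}\ge\max\{jL\ln(4a),\ a^2q/\lambda_{k+1}\}. \tag{13}$$
We count two kinds of such nodes.

First, suppose $x$ lies in a nonexceptional bead of a block of $W_{k+1+j}$. By (13), its weight exceeds $(4a)^j$. By Lemma 3.4$(c)$ and (9), these beads have total weight at most $26\kappa q\,2^j\lambda_{k+1}$. The number of nodes of this kind is therefore at most
$$26\kappa q\lambda_{k+1}\sum_{j\ge1}(2a)^{-j}\le26\kappa q\lambda_{k+1}/a.$$

Otherwise $x$ lies outside $W(T+y)$ or in one of its exceptional beads. Fix $y$. The set $W(T+y)$ has at most $12a$ intervals and at most $24a$ exceptional beads. By Lemma 3.3$(b,c)$, the inequality $y+1\le q$, and (13), the number of such nodes of height $y$ is at most
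$$24a+24a\Big(\frac{2q}{y+1}+2\Big)\le\frac{120aq}{y+1}\le\frac{120\lambda_{k+1}}a.$$
There are $q$ possible heights.

Adding the two counts, and using $\kappa\ge2$ and $q\lambda_{k+1}\le2|W_{k+1}|$, gives
$$N_T\le|\operatorname{anc}(W_{k+1})|+\frac{172\kappa}a|W_{k+1}|. \tag{14}$$
Together with (10) and (12), this implies
$$N_T\le C_1\kappa|W_k|,\qquad C_1=11000. \tag{15}$$

**Probability of detection.** For $T$ as above, all snapshots from time $T$ onwards are functions of $(W_k,\dots,W_M)$. Fix a possible value of this sequence. Given $v^*=v$, its probability is
$$\mathbf 1\{v\in W_k\}\prod_{i=\max\{k,1\}}^{M-1}\frac1{p_i}.$$
Indeed, the discard that produces $W_i$ is uniform among $p_i$ eligible blocks, whichever surviving block contains $v$.

So, given the sequence, the source is uniform on $W_k$. By (15), every node then has conditional probability at most $C_1\kappa/N_T$. This bound survives averaging over the sequences consistent with the adversary's observations, since all of them have the same $N_T$.

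For $T<t_0$, let $j\le m$ be the largest index with $|U_j|\le T+1$. Every source in $I_j$ selects this same interval, infects exactly $U_j$ at time $|U_j|-1$, and continues in the same way. The future snapshots are functions of $(I_j,W_0,\dots,W_M)$, and given these the source is uniform on $I_j$. If $j<m$, then $N_T\le|U_{j+1}|\le3|I_{j+1}|\le9|I_j|$. If $j=m$, then $N_T\le3|W_0|$. In either case the posterior is at most $9/N_T$.

For $T\ge t_M$, the snapshot is $V$ and the posterior is uniform. The protocol is thus $C_1\kappa$-obfuscating, even given all later snapshots.

**Choice of parameters.** Put $K_0=2C_1$. For $(b)$, take $a=1$ and $\kappa=K/C_1$. By (4), $\Phi_\kappa\le(1+\log_2C_1)\Phi_K$, and (11) gives the time bound.

For $(c)$, take $\kappa=2$ and $a=\lceil400/\varepsilon\rceil$. Again (11) gives the time bound. Suppose that $N_T>60K_0a^2q$, a threshold of order $D/\varepsilon^2$. Then $T\ge t_0$, and we may assume $t_k\le T<t_{k+1}$ with $k<M$. By (15), $|W_k|>60a^2q$.

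The set $W_0$ has fewer than $2q$ nodes. A set $W_i$ with $1\le i<M$ and $p_i<a$ arises in the final discards, so it consists of last-level blocks and has at most $60aq$ nodes. Hence $k\ge1$ and $p_k\ge a$. Now (10), (12) and (14) give
$$N_T\le\Big(1+\frac{344}a\Big)\Big(1+\frac6a\Big)|W_k|+24aq\le\Big(1+\frac{400}a\Big)|W_k|\le(1+\varepsilon)|W_k|.$$
The same conditioning argument bounds the posterior by $(1+\varepsilon)/N_T$. ∎

## Appendix C. Proof of Theorem 4.2

**Cells.** For $i\ge1$, put $r_i=8^i$ and $R_i=r_1+\dots+r_i\le8r_i/7$. Put $R_0=0$ and $Y_0=V$. Let $Y_i$ be a maximal subset of $Y_{i-1}$ with pairwise distances greater than $r_i$. Assign to each node of $Y_{i-1}$ a nearest node of $Y_i$ as its parent. The parent is within distance $r_i$.

A *level-$i$ cell* is the finite set of nodes having a given $i$th ancestor $z\in Y_i$. For $i\ge1$ it contains $B(z,r_i/4)$. Indeed, the $(i-1)$th ancestor of a node in that ball is within $r_i/4+R_{i-1}<r_i/2$ of $z$, so $z$ is its unique nearest node in $Y_i$.

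Set $f_i=\log_3\bar g(r_i/4)$ and $s_i=\lfloor f_i\rfloor$, with $s_0=0$. A level-$i$ cell has at least $3^{s_i}$ nodes. Since $\bar g$ is submultiplicative, $f_i/r_i$ is nonincreasing.

**Suspects.** We build nested partitions $\mathcal P_s$ whose parts have sizes in $[3^s,3^{s+1})$, starting from singletons. For $s_{i-1}<s\le s_i$, work within each level-$i$ cell. Collect parts of $\mathcal P_{s-1}$ until their total size first reaches $3^s$, close the group, and repeat. Add any remainder to the last closed group. A closed group has size below $2\cdot3^s$ and the remainder has size below $3^s$, so the size bounds hold. The partition $\mathcal P_s$ refines the level-$i$ cells whenever $s\le s_i$.

Choose $A\ge4$ with $(1+\delta)(1-2/A)>1$. Let $\sigma$ vanish on $[0,Ar_1]$ and be linear on each $[Ar_i,Ar_{i+1}]$, with $\sigma(Ar_{i+1})=s_i$. Let $W(u)$ be the source's part in $\mathcal P_{\lfloor\sigma(u)\rfloor}$.

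**The protocol.** Form an auxiliary forest with a node $(y,i)$ at height $R_i$ for each $y\in Y_i$. Join $(y,i-1)$ to its parent's node at level $i$ by a path of $r_i$ edges. Identify the leaves with $V$.

Let $\pi$ map $(y,i)$ to $y$, and map each connecting path to a walk in $G$ between the corresponding endpoints, allowing pauses. Define
$$X_t=\{x:\ h(x)\le t,\ x\in\operatorname{anc}(W(t+h(x)))\},\qquad V_t=\pi(X_t).$$
These sets increase with $t$, and $V_0=\{v^*\}$.

If $Ar_i<u\le Ar_{i+1}$, then $W(u)$ lies in one level-$i$ cell and $R_i\le u/2-1$. If $u\le Ar_1$, then $W(u)$ is a singleton. In both cases $W(u)$ has exactly one ancestor at each height of at least $u/2-1$.

Let $x\in X_{t+1}$. If $h(x)<t$, its parent belongs to $X_t$. Otherwise $h(x)\in\{t,t+1\}$, and the preceding observation makes $x$ an ancestor of the source. It is then equal or adjacent to the source's ancestor at height $t$, which belongs to $X_t$. So the protocol is valid.

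**Spreading rate.** Put $c=1/(256A)$. If $Ar_i\le t<Ar_{i+1}$ with $i\ge2$, then
$$N_t\ge|W(t)|\ge3^{s_{i-1}}\ge\bar g(\lfloor ct\rfloor)/3.$$
For $t<Ar_2$, we have $\lfloor ct\rfloor=0$, and the same lower bound on $|W(t)|$ is immediate. This proves $(a)$.

**Probability of detection.** All sources in $W(t)$ produce the same snapshots from time $t$ onwards. It remains to show that $N_t=O(|W(t)|)$.

This is clear if $|W(t)|\ge|V|/3$. Otherwise the last bound and the growth assumption give $t=O(|W(t)|)$. Height zero contributes $|W(t)|$ nodes to $X_t$. The positive heights at which $X_t$ has only one node contribute at most $t$ in total. Heights $1,\dots,8$ contribute $O(|W(t)|)$, because $\sigma$ has bounded slope.

Consider any remaining height $y\le t$, and let $R_j<y\le R_{j+1}$ with $j\ge1$. At this height, $X_t$ has at most one node for each level-$j$ cell that meets $W(t+y)$. It has at least two nodes there, so at least two cells are met. This has three consequences.

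- There is more than one level-$j$ cell, so $\bar g(r_j/4)=g(r_j/4)$.
- We have $\lfloor\sigma(t+y)\rfloor>s_j$. Hence $t+y>Ar_{j+1}$, and so $t\ge Ar_j$.
- The set $W(t+y)$ is a union of parts of $\mathcal P_{s_j}$, so it meets at most $3^{-s_j}|W(t+y)|$ level-$j$ cells.

Beyond $Ar_j$, the slope of $\sigma$ is at most $f_j/(7Ar_j)$. Since $y\le10r_j$, we get $\sigma(t+y)-\sigma(t)\le2f_j/A$. The number of nodes at height $y$ is therefore at most
$$3^{1-f_j}\cdot9\cdot3^{2f_j/A}|W(t)|=27\,g(r_j/4)^{-(1-2/A)}|W(t)|.$$
There are $r_{j+1}$ heights for each $j$. The series $\sum_jr_{j+1}\,g(r_j/4)^{-(1-2/A)}$ converges by the choice of $A$. Hence $N_t\le|X_t|=O(|W(t)|)$, which proves $(b)$. ∎
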